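\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[top=2.2cm,bottom=2.3cm,left=2.7cm,right=2.7cm]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Stable}{\mathcal S}
\newcommand{\Reach}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\title{Which Stable Matchings Have a History?\\
Frozen Sets and a Sharp Threshold\\ in Uniformly Random Marriage Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A stable matching need not be the outcome of any history of entries and exits
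with proposal-chain restabilization.  We characterize those that are, for
marriage markets with strict preferences and any fixed pool of potential
participants.  A stable matching is reachable from the empty market exactly
when it contains no \emph{frozen set}, a static obstruction defined by
alternating sequences of agents.  Quadratically many events then suffice, and
deciding reachability is NP-complete.

We next locate the reachable set when preferences are complete, independent
and uniform, with \(n\) terminal agents and \(N\) further potential
participants on each side.  For fixed \(\eps>0\), with high probability, a
stable matching is reachable if one side has average rank at most
\((1-\eps)\log(n+N)\), and unreachable if both sides have average rank at
least \((1+\eps)\log(n+N)\).  We also determine the asymptotic expected number
of reachable matchings for every \(N\).  For \(N=0\) it is
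\((2/e)\,n\log\log n/\log n\), against \(e^{-1}n\log n\) stable matchings.

In these random markets, history is therefore a strong refinement of stability
even when it is unobserved.  Recovering the whole stable set takes a pool of
size \(\exp((1+o(1))\sqrt n)\).
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A marriage market may have many stable matchings, and stability does not say
which one will be observed.  One source of further information is that the
market had to be assembled.  Its members arrived one at a time, others left,
and each change set off a chain of proposals.  A matching that no such process
can produce is a poor prediction.  Which stable matchings does this requirement
exclude, and how many?

The literature on sequential entry gives partial answers.  The procedure of
\citet{RothVandeVate1990} admits agents one by one, and \citet{Ma1996} shows
that it can miss a stable matching under every order of arrival; see also
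\citet{KlausKlijn2007}.  \citet{Cheng2016} proves that recognizing its possible
outcomes is NP-complete.  The effects of individual arrivals and departures are
analyzed by \citet{BlumRothRothblum1997}, \citet{BlumRothblum2002} and
\citet{BiroCechlarovaFleiner2008}.

\citet{Yang2026} formulates the question for histories with repeated entry and
exit, and establishes two contrasting facts.  If only terminal agents
participate, one stable matching of a three-by-three market is unreachable.  If
past participants can be designed to fit the target, every stable matching is
reachable.  This leaves open which matchings are reachable when the potential
participants are given, and which of the two facts describes a typical market.

We fix a \emph{pool} of agents containing the terminal market and allow every
history within it.  Our first result characterizes reachability for all strict
preferences.  A \emph{ladder} is an alternating sequence of agents that can
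hold one member of a couple in place until the other arrives.  A set of couples
is \emph{frozen} if none of them has a ladder compatible with the others.  A
stable matching is reachable if and only if it contains no frozen set.  In that
case it can be built one couple at a time, in quadratically many events,
without disturbing any couple already installed.  The bound is not evident
beforehand, since a history can wander through exponentially many populations.
Our second result is that deciding reachability is NP-complete, already for
complete lists and terminal agents only.

Our third result concerns independent, uniformly random complete preferences.
The terminal market has \(n\) agents on each side, and the pool has \(N\geq0\)
more on each side.  Let \(r(\mu)\) be the average rank of partners on the side
that does better at \(\mu\).  Over the stable set it ranges from about
\(\log n\) to about \(\sqrt n\) \citep{Pittel1989,Pittel1992}.  We prove that
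reachability has a sharp threshold at
\[
  r(\mu)=\log(n+N),
\]
simultaneously for all stable matchings, and that the reachable set
\(\Reach_{n,N}\) satisfies
\[
  \E|\Reach_{n,N}|\sim\frac{2n}{e}\,
  \log\frac{\min\{\log(N+n\log n),\sqrt n\}}{\log n}.
\]
Thus a pool of polynomial size reaches only matchings in which one side has
average rank \(O(\log n)\).  The egalitarian stable matching requires a pool of
size \(\exp((1+o(1))\sqrt n)\).

The decisive event is the presence of an \emph{underdemanded} agent, one whom
no terminal agent prefers to his or her partner.  Such an agent is necessary
for reachability.  In a random market one is typically also sufficient: it
supplies ladders for a few couples, their members supply ladders for others,
and the process spreads through the whole market.

The random-market result is related to \citet{AshlagiKanoriaLeshno2017}, who
show that an imbalance of one agent strongly favors the short side; see also
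\citet{Pittel2017}.  Their theorem concerns one given population.  Here the
sequence of populations may be chosen after preferences are drawn, and we also
have to construct histories.  Underdemanded agents appear in school choice
\citep{TangYu2014}, and \citet{OrtegaEtAl2026} count them under deferred
acceptance in random markets.  Our probability estimates start from the
integral formula of \citet{Knuth1976} and its analysis by \citet{Pittel1989}.
Blocking-pair dynamics in a fixed population, as in \citet{Rudov2024}, give a
different notion of reachability.

Section~\ref{sec:model} sets out the model.  Section~\ref{sec:frozen} proves
the characterization, and Section~\ref{sec:complexity} the complexity result.
Section~\ref{sec:random} treats random markets.  Section~\ref{sec:discussion}
discusses what the results imply and what they leave open.

\section{Pools, States, and Histories}
\label{sec:model}

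\subsection{Pools and stable states}

A \emph{pool} \(P\) is a finite set of men and women.  Each agent \(v\) has a
strict order \(\succ_v\) on the opposite side together with \(\emptyset\), and
finds \(u\) \emph{acceptable} if \(u\succ_v\emptyset\).  A market
\(M\subseteq P\) inherits these preferences.

A \emph{cell} is a single agent or a mutually acceptable couple.  A
\emph{state} \(\sigma\) is a set of disjoint cells.  We write \(V(\sigma)\) for
its agents and \(\sigma(v)\) for the partner of \(v\), with
\(\sigma(v)=\emptyset\) if \(v\) is single.  The state is \emph{stable} if no
\(u,v\in V(\sigma)\) satisfy \(u\succ_v\sigma(v)\) and \(v\succ_u\sigma(u)\).
Every subset of a stable state is stable.  The stable states with
\(V(\sigma)=M\) are the stable matchings of \(M\) in the sense of
\citet{GaleShapley1962}, and they form the set \(\Stable(M)\).

A \emph{suitor} of \(v\in P\) at \(\sigma\) is an agent \(u\in V(\sigma)\) who
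is acceptable to \(v\) and has \(v\succ_u\sigma(u)\).  An agent without suitors
is \emph{underdemanded}.  Every single agent of a stable state is
underdemanded.

\subsection{Proposal chains}

A chain starts from a stable state \(\sigma\) and a \emph{free} agent
\(v\notin V(\sigma)\).  An agent \(u\in V(\sigma)\) \emph{would accept} \(v\)
if \(v\succ_u\sigma(u)\).  In one step, \(v\) forms a couple with his or her
favorite acceptable agent \(u\) who would accept, and the former partner of
\(u\) becomes free.  The chain stops if \(u\) was single.  It also stops if
there is no such \(u\), in which case \(v\) becomes single.

After each step, the agents other than the free one again form a stable state.
Receivers only improve, so the chain is finite and nobody who has refused a
proposer would accept later.  The procedure therefore agrees with the
continuation used by \citet{Yang2026}.  It has the following familiar property.
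\begin{enumerate}[label=(M)]
\item From any state \(\alpha\) of a chain to its final state, agents of
\(V(\alpha)\) on the receiving side weakly gain, and those on the proposing
side weakly lose.
\end{enumerate}
Indeed, by stability of \(\alpha\), a receiver whom a proposer prefers to his
or her assignment in \(\alpha\) never accepts that proposer.

\begin{definition}[History]
An \emph{event} is the entry or the exit of one agent of \(P\).  An entrant
starts a chain as the free agent.  An exit deletes the agent's cell, and the
abandoned partner, if any, starts a chain.  A \emph{history} is a finite
sequence of events starting from the empty state, each chain being completed
before the next event.  A stable state is \emph{reachable} in \(P\) if some
history ends at it.
\end{definition}

For a terminal market \(M\), the choice \(P=M\) gives the terminal-agent
histories of \citet{Yang2026}.  A larger pool gives the histories supported by
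one fixed augmentation.

\section{Frozen Sets Are the Only Obstruction}
\label{sec:frozen}

Fix a pool \(P\).  For a cell \(\gamma\) of a state \(\tau\), write
\(\tau-\gamma\) for \(\tau\setminus\{\gamma\}\).

\begin{definition}[Ladder]
Let \(\tau\) be stable and \(\gamma\in\tau\).  Consider distinct agents
\(v_0,\dots,v_k\) of \(P\), alternating between the sides, with \(k\geq0\) and
the convention \(v_{k+1}=\emptyset\).  Suppose that
\begin{enumerate}[label=(L\arabic*)]
\item \(v_0\in\gamma\), \(v_1=\tau(v_0)\), and
      \(v_2,\dots,v_k\notin V(\tau)\);
\item \(v_{i-1}\succ_{v_i}v_{i+1}\succeq_{v_i}\emptyset\) for
      \(1\leq i\leq k\).
\end{enumerate}
Assign the \emph{fallbacks} \(\rho(v_i)=v_{i+1}\) for \(0\leq i\leq k\), and
\(\rho(u)=\tau(u)\) for \(u\in V(\tau-\gamma)\).  A \emph{conflict} is a pair of
these agents who strictly prefer each other to their fallbacks.  The sequence
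is a \emph{ladder} for \(\gamma\) in \(\tau\) if it has no conflict.
\end{definition}

The predecessor and fallback conditions resemble those in the stable partitions
of \citet{Tan1991}, with a path in place of cycles.

\begin{definition}[Frozen set]
A cell is \emph{loose} in \(\tau\) if it has a ladder in \(\tau\).  A nonempty
stable state with no loose cell is \emph{frozen}.
\end{definition}

Three observations will be used repeatedly.
\begin{enumerate}[label=(O\arabic*)]
\item A cell that is loose in \(\tau\) is loose in every subset of \(\tau\)
containing it, by the same ladder.
\item The cell of an underdemanded agent \(v\) is loose.  The ladder is \((v)\)
if \(v\) is single, and \((\tau(v),v)\) otherwise.
\item The last agent of a ladder is underdemanded at \(\tau\).  Since
\(\tau(u)\succeq_u\rho(u)\) for all \(u\in V(\tau)\), a suitor would give a
conflict.
\end{enumerate}

\begin{example}[The cyclic market]
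\label{ex:cycle}
The unreachable matching of \citet{Yang2026} is
\[
  K=\bigl\{\{m_1,w_2\},\{m_2,w_3\},\{m_3,w_1\}\bigr\}
\]
under the preferences
\[
\begin{array}{lll}
 m_1: w_1,w_2,w_3, & m_2: w_2,w_3,w_1, & m_3: w_3,w_1,w_2,\\
 w_1: m_2,m_3,m_1, & w_2: m_3,m_1,m_2, & w_3: m_1,m_2,m_3.
\end{array}
\]
Each agent has exactly one suitor, the third choice.  By (O3), \(K\) is frozen
in this six-agent pool.  Every nonempty proper subset of \(K\) contains a woman
whose suitor is missing, so it is not frozen.
\end{example}

It is convenient to tolerate some conflicts.  A \emph{weak ladder} is a
sequence satisfying (L1) and (L2) in which every conflict has the form
\(\{v_p,v_q\}\) with \(1\leq p<q\) and \(v_{p-1}\succ_{v_p}v_q\).

\begin{lemma}[Shortening]
\label{lem:shorten}
A cell with a weak ladder in \(\tau\) is loose in \(\tau\).
\end{lemma}

\begin{proof}
Take a shortest weak ladder and suppose it has a conflict.  Choose a conflict
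\(\{v_p,v_q\}\), \(p<q\), with \(p\) as large as possible.  Since
\(\rho(v_p)=v_{p+1}\), we have \(q>p+1\).  Delete \(v_{p+1},\dots,v_{q-1}\).

Condition (L1) survives because \(p\geq1\).  Condition (L2) survives because
\(v_{p-1}\succ_{v_p}v_q\succ_{v_p}v_{p+1}\) and \(v_p\succ_{v_q}v_{q+1}\).  The
only fallback that changes is that of \(v_p\), and it improves.  Hence every
conflict of the new sequence was a conflict of the old one.  Its earlier member
has old index at most \(p\) and so keeps its predecessor.  The new sequence is
a shorter weak ladder, a contradiction.
\end{proof}

\begin{lemma}[Installation]
\label{lem:install}
If \(v_0,\dots,v_k\) is a ladder for \(\gamma\) in \(\tau\), then
\(\max\{1,2k\}\) events lead from \(\tau-\gamma\) to \(\tau\) without
disturbing any cell of \(\tau-\gamma\).
\end{lemma}

\begin{proof}
For \(k=0\), let \(v_0\) enter.  Suppose \(k\geq1\).  Let \(\lambda_i\) be the
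state on \(v_i,\dots,v_k\) with couples
\(\{v_i,v_{i+1}\},\{v_{i+2},v_{i+3}\},\dots\), where \(v_k\) is single if left
over.  Let \(\lambda_{k+1}\) be empty.

Let \(\beta=\tau-\gamma\) and \(0\leq i\leq k\), or let \(\beta=\tau\) and
\(2\leq i\leq k\).  We claim that a chain from \(\beta\cup\lambda_{i+1}\) with
free agent \(v_i\) ends at \(\beta\cup\lambda_i\).  Suppose it has followed the
ladder until \(v_j\) is free.  Every other agent present holds either the
fallback or the predecessor on the ladder, who is better.  Since there is no
conflict, nobody whom \(v_j\) prefers to \(v_{j+1}\) would accept \(v_j\).  If
\(j=k\), then \(v_j\) becomes single.  Otherwise \(v_{j+1}\) holds \(v_{j+2}\)
and accepts by (L2), which frees \(v_{j+2}\) or ends the chain.  This proves
the claim.

Now let \(v_k,v_{k-1},\dots,v_0\) enter in this order.  The result is
\((\tau-\gamma)\cup\lambda_0=\tau\cup\lambda_2\).  Then let \(v_2,\dots,v_k\)
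exit in this order.  For \(i<k\), the exit of \(v_i\) from
\(\tau\cup\lambda_i\) leaves \(\tau\cup\lambda_{i+2}\) with \(v_{i+1}\) free,
and so produces \(\tau\cup\lambda_{i+1}\).  The exit of \(v_k\) leaves
\(\tau\).
\end{proof}

\begin{theorem}[Characterization of reachability]
\label{thm:char}
Let \(P\) be a pool with strict preferences, \(M\subseteq P\), and
\(\mu\in\Stable(M)\).  The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item \(\mu\) is reachable in \(P\).
\item No subset of \(\mu\) is frozen.
\item The cells of \(\mu\) can be ordered as \(\gamma_1,\gamma_2,\dots\) so that
each \(\gamma_j\) is loose in \(\{\gamma_1,\dots,\gamma_j\}\).
\item \(\mu\) is reached by a history of at most \(|P|\,|M|\) events that
installs its cells one at a time and never disturbs an installed cell.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (ii), we can delete loose cells until nothing remains, and the reverse
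order gives (iii).  Lemma~\ref{lem:install} turns (iii) into (iv), since a cell
\(\gamma\) costs at most \(|P|\,|\gamma|\) events.  Clearly (iv) implies (i).
It remains to derive (ii) from (i).  Fix a history ending at \(\mu\) and a
nonempty \(\tau\subseteq\mu\).  By (O2) we may assume that \(\tau\) consists of
couples.

\textit{Step 1: Find the moment at which \(\tau\) is completed.}
Among all steps of all chains, take the last one that forms a couple of
\(\tau\).  Call this couple \(\gamma=\{v_0,v_1\}\), where \(v_0\) is the free
agent, say a man.  Let \(\alpha\) be the stable state just before the step and
\(\beta\) the state at the end of that chain.  All couples of \(\tau\) are
present at the end of the history and none is formed later.  Hence
\[
  \tau-\gamma\subseteq\alpha,\qquad \tau\subseteq\beta,\qquad
  V(\beta)=V(\alpha)\cup\{v_0\}.
\]

\textit{Step 2: Extract a sequence.}
Follow \(v_1=\beta(v_0)\), \(v_2=\alpha(v_1)\), \(v_3=\beta(v_2)\), and so on,
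until \(\emptyset\) appears.  This is the component of \(v_0\) in the union of
two matchings, and it is a path because \(v_0\notin V(\alpha)\).  It avoids the
couples of \(\tau-\gamma\), which are components themselves.  Thus (L1) holds.
By (M), the women on the path strictly prefer \(\beta\), and the men other than
\(v_0\) strictly prefer \(\alpha\).  Thus (L2) holds.  The fallback of each man
is his assignment in \(\beta\), and that of each woman is her assignment in
\(\alpha\).

\textit{Step 3: Check the conflicts.}
Let \(m,w\) be a conflict, so that \(w\succ_m\beta(m)\) and
\(m\succ_w\alpha(w)\).  Then \(m\neq v_0\), because \(v_1\) was his favorite
among the women who would accept him at \(\alpha\).  Stability of \(\alpha\)
and of \(\beta\) gives
\[
  \alpha(m)\succ_m w\succ_m\beta(m),\qquad
  \beta(w)\succ_w m\succ_w\alpha(w).
\]
Both agents change assignments, so both are among \(v_1,\dots,v_k\).  Each
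prefers his or her predecessor to the other.  The sequence is a weak ladder,
and \(\gamma\) is loose in \(\tau\) by Lemma~\ref{lem:shorten}.
\end{proof}

\begin{remark}
By (O1), a union of frozen subsets of \(\mu\) is frozen.  Deleting loose cells
in any order therefore stops at the same remainder, the union of all frozen
subsets.  Condition (ii) also shows that every subset of a reachable state is
reachable in the same pool.
\end{remark}

\begin{example}[Exits enlarge the reachable set]
\label{ex:exit}
Take two mutually unacceptable copies of Example~\ref{ex:cycle}, with matchings
\(K\) and \(K'\).  Add a woman \(a\) and a man \(b\) who rank each other first.
The only other agent acceptable to \(a\) is \(m_1\), who ranks her just below
\(w_2\).  The only other agent acceptable to \(b\) is \(w_1'\), who ranks him
just below \(m_3'\).  Let \(P=M\) consist of these fourteen agents.

The matching \(K\cup K'\cup\{\{a,b\}\}\) is reachable.  Delete \(\{a,b\}\) by
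(O2), then use the ladders \((w_2,m_1,a)\) and \((m_3',w_1',b)\), and finish by
(O2).  Entry alone cannot reach it.  Whichever of \(a,b\) enters second stays
with the other forever, so one copy evolves as it would in isolation.
\end{example}

The last result of this section is a sufficient condition that is easy to
check.  For a stable state \(\sigma\), let \(\phi(v)\) be the favorite suitor
of \(v\) at \(\sigma\), with \(\phi(v)=\emptyset\) if there is none.  Call a
nonempty \(\tau\subseteq\sigma\) \emph{closed in \(\sigma\)} if
\(\phi(v)\in V(\tau)\) for all \(v\in V(\tau)\).  A closed set contains no
single agent.  A nonempty intersection of closed sets is closed, so distinct
minimal closed sets are disjoint.

\begin{lemma}[Favorite suitors]
\label{lem:closed}
A stable state with no closed subset has no frozen subset.
\end{lemma}

\begin{proof}
Call the state \(\sigma\) and let \(\tau\subseteq\sigma\) be nonempty.  By (O2)
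we may assume that \(\tau\) consists of couples.  Draw arcs from each
\(v\in V(\sigma)\) to \(\sigma(v)\) and \(\phi(v)\), when these are agents.
The agents accessible from \(V(\tau)\) form a union of cells.  That set of
cells is not closed, so it contains an agent with \(\phi(v)=\emptyset\).  Let
\(v_1,\dots,v_k\) be a shortest path from \(V(\tau)\) to such an agent, and put
\(v_0=\sigma(v_1)\).  Minimality gives (L1).

Every fallback \(\rho(u)\) is \(\sigma(u)\) or \(\phi(u)\), so stability gives
\[
  \sigma(u)\succeq_u\rho(u)\succeq_u\phi(u)\succeq_u\emptyset.
\]
For \(i\geq1\), agent \(v_i\) is the partner or a suitor of \(v_{i-1}\), so
\(v_{i-1}\succeq_{v_i}\sigma(v_i)\).  As the agents are distinct, (L2) follows.

Let \(u,u'\) be a conflict.  Since \(u'\succ_u\phi(u)\), agent \(u'\) is
acceptable to \(u\) but is not a suitor.  Hence
\(\sigma(u')\succeq_{u'}u\succ_{u'}\rho(u')\), which places \(u'\) among
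\(v_1,\dots,v_k\).  The same holds with \(u,u'\) exchanged.  Writing the
conflict as \(\{v_p,v_q\}\) with \(1\leq p<q\), we get
\(v_{p-1}\succeq_{v_p}\sigma(v_p)\succeq_{v_p}v_q\) and \(v_{p-1}\neq v_q\).
The sequence is a weak ladder, so \(\tau\) is not frozen.
\end{proof}

\section{The Complexity of Historical Reachability}
\label{sec:complexity}

Finding a ladder amounts to finding a path that avoids forbidden pairs, a type
of problem shown to be hard by \citet{GabowEtAl1976}.  The reduction below
follows their idea.  In view of Example~\ref{ex:exit}, the decision problem
differs from the entry-only problem of \citet{Cheng2016}.

\begin{theorem}[NP-completeness]
\label{thm:np}
Deciding whether a given \(\mu\in\Stable(M)\) is reachable in a given pool
\(P\supseteq M\) is NP-complete, even if \(P=M\) and all partners are
acceptable.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:char}(iv) gives membership in NP.  For hardness, take a 3-CNF
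formula with clauses \(1,\dots,q\).  Two occurrences of literals are
\emph{opposed} if one literal is the negation of the other.

\textit{Step 1: Construct the market.}
Begin with Example~\ref{ex:cycle}.  For each occurrence \(o\), add two
\emph{helpers}, a woman \(a_o\) and a man \(b_o\).  Give each helper \(v\) a
private mate \(\bar v\) who ranks \(v\) first.  Let \(\mathrm{In}(o)\) consist
of the men \(b_{o'}\) of the preceding clause with \(o'\) not opposed to \(o\);
in the first clause put \(\mathrm{In}(o)=\{m_1\}\).  Let \(\mathrm{Out}(o)\)
consist of the women \(a_{o'}\) of the next clause, if any, with \(o'\) not
opposed to \(o\).  The lists begin as follows, each set in arbitrary order:
\[
\begin{array}{ll}
a_o:&\bar a_o,\ \{b_{o'}:o'\text{ opposed to }o\},\ \mathrm{In}(o),\ b_o,\ m_2;\\
b_o:&\bar b_o,\ \{a_{o'}:o'\text{ opposed to }o\},\ a_o,\ \mathrm{Out}(o),\ w_1;\\
m_1:&w_1,\ w_2,\ \{a_o:o\text{ in clause }1\},\ w_3;\\
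m_2:&\{\text{all }a_o\},\ w_2,\ w_3,\ w_1;\\
w_1:&\{b_o:o\text{ not in clause }q\},\ m_2,\ m_3,\ m_1.
\end{array}
\]
The lists of \(m_3,w_2,w_3\) begin as before.  Complete every list by appending
the remaining agents of the opposite side.  Let \(\mu\) consist of \(K\) and
all couples \(\{v,\bar v\}\).  It is stable.  Private mates are underdemanded,
and proper subsets of \(K\) are not frozen.  By Theorem~\ref{thm:char},
\(\mu\) is reachable exactly when some couple is loose in \(K\).

\textit{Step 2: From an assignment to a ladder.}
Choose a true occurrence \(o_j\) in each clause \(j\), and consider
\[
  w_2,\ m_1,\ a_{o_1},\ b_{o_1},\ \dots,\ a_{o_q},\ b_{o_q}.
\]
Conditions (L1) and (L2) hold.  Among the agents with fallbacks, each helper
other than \(b_{o_q}\) prefers only the predecessor to the fallback, and this is
no conflict.  Each woman of \(K\) prefers her partner to \(b_{o_q}\).  There is
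no conflict within \(V(K)\), because \(m_1\) prefers \(a_{o_1}\) to \(w_3\).  So
the sequence is a ladder.

\textit{Step 3: From a ladder to an assignment.}
In any ladder in \(K\), the agent \(v_1\) must rank \(v_2\) strictly between
\(v_0\) and the suitor of \(v_1\) in \(K\).  Thus \(v_1=m_1\) and \(v_2=a_o\)
for some \(o\) in clause \(1\).

Suppose a helper on the ladder has a predecessor ranked below its set of
opposed helpers, as \(v_2\) does, and is not a man of clause \(q\).  Its
fallback lies below that predecessor.  It also lies above \(m_2\) or \(w_1\),
since otherwise there is a conflict.  Hence the ladder continues from \(a_o\)
to a helper in \(\mathrm{In}(o)\cup\{b_o\}\), or from \(b_o\) to a helper in
\(\mathrm{Out}(o)\).  The new helper again has a predecessor ranked below its
set of opposed helpers.

The ladder therefore proceeds by such moves until it meets a man of clause
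\(q\).  On the way it must move from \(a_o\) to \(b_o\) for some \(o\) in every
clause.  If two of these occurrences \(o,o'\) were opposed, then \(a_o\) and
\(b_{o'}\) would be a conflict.  So all of them can be made true at once.
\end{proof}

\section{Historical Reachability in Random Markets}
\label{sec:random}

Let the pool have \(n+N\) men and \(n+N\) women, where \(N=N(n)\geq0\) is
arbitrary.  All partners are acceptable, and the preference orders are
independent and uniform.  The terminal market \(M_n\) consists of the first
\(n\) agents on each side; the others are \emph{outsiders}.  Let
\(\Reach_{n,N}\) be the set of stable matchings of \(M_n\) that are reachable
in the pool.  For \(\mu\in\Stable(M_n)\), let \(r(\mu)\) be the smaller of the
men's and the women's average rank of their partners.  Ranks are computed
within \(M_n\), with rank one the best.  Limits are taken as \(n\to\infty\),
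and ``with high probability'' means with probability tending to one.
Logarithms are natural, and \(C\) denotes constants independent of \(n\) and
\(N\).

\subsection{A counting formula}

Generate preferences from independent uniform costs in \([0,1]\), smaller being
better.  Man \(m_i\) has cost \(X_{ij}\) for woman \(w_j\), who has cost
\(Y_{ij}\) for him.  For a perfect matching of \(M_n\), let \(s\) and \(t\) be
the total costs of the men and of the women.

By symmetry we study the matching \(\mu=\{\{m_i,w_i\}:i\leq n\}\).  Put
\(x_i=X_{ii}\) and \(y_j=Y_{jj}\).  Given \((x,y)\), it is stable with
probability \(\prod_{i\neq j}(1-x_iy_j)\) \citep{Knuth1976,Pittel1989}.  Write
\(\Prob_{x,y}\) for the law conditional on \((x,y)\) and stability.  Under it,
the \emph{entries} \((X_{ij},Y_{ij})\), for distinct \(i,j\leq n\), are
independent and uniform on \([0,1]^2\setminus([0,x_i]\times[0,y_j])\).  Costs
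involving outsiders are unaffected.

Substitute \(x=s\xi\) and \(y=\eta/s\).  Regard \(\xi\) as uniform on the
simplex \(\{\xi\geq0:\sum_i\xi_i=1\}\), and the \(\eta_j\) as standard
exponentials, independent of each other and of \(\xi\).  Let
\(\xi^*,\eta^*\) be the largest coordinates and \(\Sigma=\sum_j\eta_j\), so
that \(st=\Sigma\).  Define
\[
  W=\mathbf 1\{\xi^*\eta^*\leq1\}\,e^{\Sigma}\prod_{i\neq j}(1-\xi_i\eta_j).
\]
We have \(dx=s^{n-1}ds\,\Prob(d\xi)/(n-1)!\) and
\(dy=s^{-n}e^{\Sigma}\,\Prob(d\eta)\), and there are \(n!\) matchings.  Hence
every nonnegative statistic \(F\) of the costs and the matching that is
invariant under relabeling the terminal women satisfies
\begin{equation}
\label{eq:count}
  \E\sum_{\nu\in\Stable(M_n)}F(\nu)
  =n\,\E\left[W\int_{\eta^*}^{1/\xi^*}\E_{x,y}F(\mu)\,\frac{ds}{s}\right].
\end{equation}

Write \(\xi(T)=\sum_{i\in T}\xi_i\), and similarly for other vectors.  Call
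\((\xi,\eta)\) \emph{regular} if
\[
  |\Sigma-n|\leq n^{2/3},\qquad \eta^*\geq\log n-2\log\log n,
\]
and, for every nonempty \(T\subseteq\{1,\dots,n\}\),
\[
  \max\{n\xi(T),\eta(T)\}\leq60\,|T|\log(en/|T|).
\]
Call \((x,y)\) \emph{typical} if, in addition,
\(\eta^*\leq s\leq\sqrt\Sigma\).  The last inequality says that \(s\leq t\).
For typical \((x,y)\) and large \(n\),
\begin{equation}
\label{eq:typical}
\begin{gathered}
  s\geq(1-o(1))\log n,\qquad t\geq(1-o(1))\sqrt n,\\
  x_i\leq n^{-1/3},\qquad x_iy_j=O(n^{-1}\log^2n).
\end{gathered}
\end{equation}

\begin{lemma}[Basic estimates]
\label{lem:basic}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Each moment of \(W\) is bounded in \(n\), and \(W\to e^{-1}\) in
probability.
\item For any event \(D\) concerning \((\xi,\eta)\), the expected number of
stable matchings with \((\xi,\eta)\in D\) is
\(O(n\log n)\,\Prob(D)^{1/2}\).  The expected number of irregular stable
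matchings is \(o(1)\).
\item With high probability, uniformly over stable matchings,
\(st=(1+o(1))n\) and \(r=(1+o(1))\min\{s,t\}\).
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that regularity fails with probability \(O(n^{-12})\).  The
condition on \(\Sigma\) follows from Chernoff's bound, and the condition on
\(\eta^*\) fails with probability at most \(e^{-\log^2n}\).  Since
\(\E e^{\eta_j/2}=2\), the probability that some \(T\) of size \(k\) has
\(\eta(T)>30k\log(en/k)\) is at most
\[
  (en/k)^k\,2^k\,(en/k)^{-15k}\leq n^{-13}.
\]
The same bound handles \(\xi\), which is a vector of independent exponentials
divided by its sum.  That sum is below \(n/2\) with exponentially small
probability.

(i) From \(1-z\leq e^{-z}\) we obtain
\begin{equation}
\label{eq:W}
  W\leq\prod_j\min\{e^{\xi_j\eta_j},e\}.
\end{equation}
For \(p>0\) and \(z\geq0\) we have \(\min\{e^z,e\}^p\leq1+e^pz\).  Conditioning
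on \(\xi\) gives \(\E W^p\leq\exp(e^p)\).  For regular \((\xi,\eta)\),
\[
  \log W=\sum_j\xi_j\eta_j-\bigl(\tfrac12+o(1)\bigr)
  \sum_{i\neq j}\xi_i^2\eta_j^2 .
\]
By the law of large numbers the two sums tend in probability to \(1\) and
\(4\).

(ii) The range of integration in \eqref{eq:count} has \(ds/s\)-measure at most
\(\log^+(n/\eta_1)\), whose fourth moment is \(O(\log^4n)\).  Apply H\"older's
inequality with exponents \(4,4,2\).

(iii) Regularity gives \(st=(1+o(1))n\).  By symmetry between the sides, it
remains to consider typical \((x,y)\).  The events \(X_{ij}<x_i\), \(i\neq j\),
are independent with probabilities \(x_i(1-y_j)/(1-x_iy_j)\).  These sum to
\((1+o(1))ns\), because \(t=O(n/\log n)\).  The corresponding sum for women is
\((1+o(1))nt\).  By Chernoff's bound, the average ranks are \((1+o(1))s\) and
\((1+o(1))t\), except with conditional probability \(O(n^{-2})\).  By (ii), the
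expected number of exceptional stable matchings is \(o(1)\).
\end{proof}

Under \(\Prob_{x,y}\), different women are underdemanded independently.  The
probabilities for an outsider and for the terminal woman \(w_j\) are
\[
  \pi=\prod_i(1-x_i),\qquad \pi_j=\prod_{i\neq j}\frac{1-x_i}{1-x_iy_j}.
\]
They always satisfy
\begin{equation}
\label{eq:upper}
  \pi\leq e^{-s},\qquad
  \pi_j\leq e^{-(1-y_j)(s-x_j)}\leq e^{1+\eta_j-s},
\end{equation}
and for typical \((x,y)\) also
\begin{equation}
\label{eq:lower}
  \pi\geq\exp\bigl(-s/(1-n^{-1/3})\bigr),\qquad \pi_j\geq\pi e^{\eta_j-1}.
\end{equation}
Let \(U\) be the number of underdemanded women in the pool.  By \eqref{eq:W},
\(\E[We^{\eta_j}\mathbf 1\{\eta_j\leq s\}]\leq Cs\).  Therefore, for each fixed
\(s>0\),
\begin{equation}
\label{eq:U}
  \E\bigl[W\,\mathbf 1\{\eta^*\leq s\leq1/\xi^*\}\,\E_{x,y}U\bigr]
  \leq C(N+ns)e^{-s}.
\end{equation}

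\subsection{One underdemanded agent is typically enough}

The next lemma shows that a single underdemanded woman usually leaves no frozen
set anywhere in the market.  Each couple points to two others through its
favorite suitors.  The argument uses the absence of small closed sets, a
phenomenon familiar from random digraphs of out-degree two
\citep{Grusho1973}.

\begin{lemma}[Unraveling]
\label{lem:unravel}
There is a constant \(c>0\) with the following property.  Let \((x,y)\) be
typical.  Let \(H\) be a set of \(h\geq1\) outside women, or one terminal
woman, in which case \(h=1\).  Under \(\Prob_{x,y}\), conditional on all women
of \(H\) being underdemanded, \(\mu\) is unreachable in the pool
\(M_n\cup H\) with probability \(O(n^{-2}+e^{-chs})\), uniformly in
\(x,y,H\).
\end{lemma}

\begin{proof}
Let \(I\) index the couples of \(\mu\) containing no woman of \(H\), and let
\(\mu_I\) be the set of these couples.  Adding the women of \(H\) to \(\mu_I\)
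as singles gives a stable state \(\sigma\).  It suffices to show that
\(\sigma\) has no closed subset.  Then \(\mu_I\) has no frozen subset by
Lemma~\ref{lem:closed}, and the remaining couple of \(\mu\), if any, lies in no
frozen subset by (O1) and (O2).  Theorem~\ref{thm:char} then applies.

The conditioning does not affect the entries in \(I\times I\).  The costs
\(X_{ia}\), for \(i\in I\) and \(a\in H\), are independent of those entries and
of each other, and \(X_{ia}\) is uniform on \((x_i,1]\).

\textit{Step 1: Closed sets in \(\mu_I\) are large.}
Fix \(T\subseteq I\) with \(|T|=k\).  For each of the \(2k\) agents in these
couples, prescribe a favorite suitor among them.  The \(2k\) corresponding
entries must be distinct, since two mutual suitors would block.  In particular
\(2k\leq k(k-1)\), so \(k\geq3\).

If \(m_i\) is the favorite suitor of \(w_j\), then \(X_{ij}<x_i\), and no
\(l\in I\setminus T\) has both \(X_{lj}<x_l\) and \(Y_{lj}<Y_{ij}\).  Each
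entry has density between \(1\) and \(2\) on its support.  Writing
\(Y_{ij}=y_j+z\), this necessary event has probability at most
\[
  \int_0^\infty2x_i\,e^{-z\,x(I\setminus T)}\,dz=\frac{2x_i}{x(I\setminus T)}.
\]
The symmetric bound holds for the favorite suitor of a man.  These \(2k\)
necessary events depend on disjoint sets of entries.  Summing over
prescriptions,
\[
  \Prob_{x,y}(T\text{ is closed in }\mu_I)\leq
  \left(\frac{4\,\xi(T)\,\eta(T)}
  {\xi(I\setminus T)\,\eta(I\setminus T)}\right)^{k}.
\]
Choose a sufficiently small constant \(\delta>0\).  For \(k\leq\delta n\),
regularity and \(|I|\geq n-1\) give \(\xi(I\setminus T)\geq1/2\) and
\(\eta(I\setminus T)\geq n/2\).  There are at most \((en/k)^k\) choices of
\(T\).  The probability of a closed set of at most \(\delta n\) couples is thus
at most
\[
  \sum_{3\leq k\leq\delta n}\Bigl(C\,\frac kn\log^2\frac{en}k\Bigr)^k
  \leq\sum_{3\leq k\leq\delta n}\Bigl(\frac kn\Bigr)^{2k/3}=O(n^{-2}).
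\]
Outside this event, \(\mu_I\) has at most \(1/\delta\) minimal closed sets,
each with more than \(\delta n\) couples.

\textit{Step 2: The women of \(H\) break every minimal closed set.}
Put \(z_0=\delta/(8t)\).  Call \(m_i\), \(i\in I\), \emph{exposed} if he has no
suitor at \(\mu_I\) of cost at most \(x_i+z_0\).  These events are independent,
and each fails with probability at most \(2z_0t=\delta/4\).  Except with
exponentially small probability, at most \(\delta n/2\) men are not exposed.
Each minimal closed set then contains at least \(\delta n/2\) exposed men.

Now reveal the costs \(X_{ia}\).  Each is below \(x_i+z_0\) with probability at
least \(z_0\).  If this happens for an exposed man, his favorite suitor at
\(\sigma\) belongs to \(H\).  Every minimal closed set of \(\mu_I\) contains
such a man, except with probability at most
\[
  \delta^{-1}\exp(-hz_0\delta n/2)\leq\delta^{-1}\exp(-\delta^2hs/32),
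\]
where we used \(n/t=ns/\Sigma\geq s/2\).

A set closed in \(\sigma\) contains no single agent, so it is closed in
\(\mu_I\) and includes a minimal closed set of \(\mu_I\).  It must then contain
a woman of \(H\), who is single.  Hence no such set exists.
\end{proof}

\subsection{Above the threshold nobody is underdemanded}

A direct use of \eqref{eq:U} loses a factor of about \(n\), because the same
woman is underdemanded in many stable matchings.  We avoid most of this loss by
counting only the matchings that are best for women among them.  Put
\(\ell=\log(n+N)\).

\begin{lemma}[Absence of underdemanded agents]
\label{lem:none}
Fix \(\eps>0\).  With high probability, no agent of the pool is underdemanded
at any stable matching of \(M_n\) with \(r\geq(1+\eps)\ell\).
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(iii), we may assume that \(\ell\leq\sqrt n\), since
otherwise with high probability there is no such matching.  By symmetry and the
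same lemma, it suffices to exclude an underdemanded woman \(a\) at a stable
matching with
\[
  t\leq t_0:=\frac{n}{(1+\eps/2)\ell}.
\]

\textit{Step 1: Pass to an extreme matching.}
Among the stable matchings at which \(a\) is underdemanded, take one with
smallest \(t\), and label it \(\mu\).  Define \(I\) and \(\sigma\) as in
Lemma~\ref{lem:unravel}, with \(H=\{a\}\).  For \(i,j\in I\), draw an arc
\(i\to j\) if \(w_j\) is the favorite suitor of \(m_i\) at \(\sigma\).

This graph has no cycle.  Otherwise, give each man on the cycle his favorite
suitor, as in the rotations of \citet{IrvingLeather1986}.  The women on the
cycle gain, so \(t\) falls.  Each moved man prefers his new partner to \(a\),
who was also his suitor at \(\sigma\), so \(a\) remains underdemanded.  Any
terminal woman he prefers to his new partner is his old partner or was not his
suitor, and she prefers her present partner to him.  Unmoved men cannot block,
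since no woman has lost.  The new matching is stable, contrary to the choice of
\(\mu\).

\textit{Step 2: Bound the probability of having no cycle.}
Fix \(a\) and the identity matching \(\mu\).  Condition on \(y\), on stability,
and on \(a\) being underdemanded, but not on \(x\).  We claim that the graph is
acyclic with probability at most \(4e/t\).  We may assume \(t\geq4\).

For \(i\in I\), let \(Z_i=\{w_j:j\in I,\ j\neq i,\ Y_{ij}<y_j\}\).  Given
\(y\), the conditioning event is an intersection of independent events, one for
each terminal man.  For \(i\in I\), it says that \(m_i\) ranks \(w_i\) first in
\(Z_i\cup\{w_i,a\}\).  His favorite suitor at \(\sigma\) is the woman he ranks
second there.  The favorite suitors are therefore conditionally independent.

In the following formulas, expectations are conditional on \(y\) alone.  The
event for \(m_i\) has probability \(d_i=\E[1/(|Z_i|+2)]\).  For \(j\neq i\),
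the conditional probability of the arc \(i\to j\) is
\[
  Q_{ij}=\frac{g_{ij}\,y_j}{d_i},\qquad
  g_{ij}=\E\frac1{(|Z_i\setminus\{w_j\}|+3)(|Z_i\setminus\{w_j\}|+2)},
\]
and \(Q_{ii}=0\).  The law of \(|Z_i\setminus\{w_j\}|\) is symmetric in \(i\)
and \(j\), so \(g_{ij}=g_{ji}\).  Thus the substochastic matrix \(Q\) is
similar to a symmetric matrix.  Its eigenvalues
\(\theta_1\geq\theta_2\geq\cdots\) are real, are at most one, and sum to zero.
Inclusion--exclusion over families of disjoint cycles shows that the
probability of having no cycle is
\[
  \det(\mathrm{Id}-Q)=\prod_k(1-\theta_k)
  \leq(1-\theta_1)\exp\Bigl(-\sum_{k\geq2}\theta_k\Bigr)\leq e(1-\theta_1).
\]
Let \(\zeta=\E|Z_i|\geq t-2\).  Jensen's inequality gives
\(d_i\geq1/(\zeta+2)\).  The probability that the favorite suitor of \(m_i\) is
\(a\) equals
\[
  1-\sum_jQ_{ij}=\frac1{d_i}\int_0^1z\,\E(1-z)^{|Z_i|}\,dz
  \leq(\zeta+2)\int_0^\infty ze^{-\zeta z}\,dz\leq\frac4t.
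\]
The largest eigenvalue of a nonnegative matrix is at least its smallest row
sum.  Hence \(1-\theta_1\leq4/t\), which proves the claim.

\textit{Step 3: Count.}
By Steps 1 and 2, the probability to be bounded is at most
\[
  \E\sum_{\nu\in\Stable(M_n)}U(\nu)\,
  \min\{1,4e/t(\nu)\}\,\mathbf 1\{t(\nu)\leq t_0\}.
\]
Put \(\kappa=(1+\eps/3)/(1+\eps/2)<1\).  The event \(\Sigma<\kappa n\) has
probability \(e^{-\Omega(n)}\), and \(U\leq n+N\leq e^{\sqrt n}\).  By
Lemma~\ref{lem:basic}(ii), it contributes \(o(1)\).  If
\(\Sigma\geq\kappa n\) and \(t\leq t_0\), then
\(s\geq s_0:=(1+\eps/3)\ell\) and \(1/t\leq s/(\kappa n)\).  By
\eqref{eq:count} and \eqref{eq:U}, this case contributes at most
\[
  C\int_{s_0}^\infty(N+ns)e^{-s}\,ds\leq C(s_0+1)e^{\ell-s_0}=o(1).
  \qedhere
\]
\end{proof}

\subsection{The threshold and the count}

\begin{theorem}[Reachability in uniformly random markets]
\label{thm:random}
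Let preferences in the pool be complete, independent and uniform, and let
\(N=N(n)\geq0\) be any integer sequence.
\begin{enumerate}[label=(\roman*)]
\item For every fixed \(\eps\in(0,1)\), with high probability, every
\(\mu\in\Stable(M_n)\) with \(r(\mu)\leq(1-\eps)\log(n+N)\) is reachable, and
none with \(r(\mu)\geq(1+\eps)\log(n+N)\) is reachable.
\item With \(L=\min\{\log(N+n\log n),\sqrt n\}\),
\[
  \E|\Reach_{n,N}|=(1+o(1))\,\frac{2n}{e}\log\frac{L}{\log n}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Step 1: Prove the threshold.}
By Theorem~\ref{thm:char} and (O3), some agent of the pool is underdemanded at
every reachable matching.  Lemma~\ref{lem:none} gives the second half of (i).

For the first half, symmetry and Lemma~\ref{lem:basic} let us restrict
attention to typical \((x,y)\) with \(s\leq(1-\eps/2)\ell\).  By
\eqref{eq:typical}, such points exist only if \(\ell\geq(1+\eps/3)\log n\), and
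then \(N\geq e^\ell/2\).  By \eqref{eq:lower}, \(N\pi\geq n^{\eps/4}\) for
large \(n\).  Hence at least \(h=\lceil\log n\rceil\) outside women are
underdemanded, except with probability \(O(n^{-2})\).  Apply
Lemma~\ref{lem:unravel} to the first \(h\) of them.  This is legitimate because
reachability in \(M_n\cup H\) does not depend on the costs involving other
outsiders.  The matching is unreachable with conditional probability
\(O(n^{-2})\).  The expected number of exceptions is thus
\(O(n^{-1}\log n)\), and (i) follows.

\textit{Step 2: Bound the count from above.}
For \(s>0\), put
\[
  f(s)=\E\bigl[W\,\mathbf 1\{(x,y)\text{ typical}\}\,
  \Prob_{x,y}(\mu\text{ reachable})\bigr].
\]
The cases \(s<t\) and \(t<s\) contribute equally to \(\E|\Reach_{n,N}|\).  By
\eqref{eq:count} and Lemma~\ref{lem:basic},
\begin{equation}
\label{eq:f}
  \E|\Reach_{n,N}|=2n\int_0^\infty f(s)\,\frac{ds}s+o(1),
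  \qquad f(s)\leq\E W=e^{-1}+o(1).
\end{equation}
Moreover, \(f\) vanishes unless \(\frac12\log n\leq s\leq\sqrt{n+n^{2/3}}\).

The Cauchy--Schwarz inequality gives
\(f(s)\leq C\,\Prob(\eta^*\leq s)^{1/2}\leq C\exp(-ne^{-s}/2)\).  So the range
\(s\leq\log n\) contributes \(O(1/\log n)\) to the integral.

Consider next \(s\geq L\).  If \(L=\sqrt n\), this range contributes
\(O(n^{-1/3})\).  Otherwise \(e^L=N+n\log n\), and we use the need for an
underdemanded agent.  For typical \((x,y)\), an outside man is underdemanded
with probability at most \(e^{-t}\leq e^{-s}\).  By the counterpart of
\eqref{eq:upper}, the terminal man \(m_i\) is underdemanded with probability at
most \(e^{-(1-x_i)(t-y_i)}\leq e^{-\sqrt n/2}\).  Together with \eqref{eq:U},
\[
  f(s)\leq C(N+ns)e^{-s}+Cne^{-\sqrt n/2}.
\]
The range \(s\geq L\) therefore contributes
\(O((N/L+n)e^{-L})+O(n^{-1})=O(1/\log n)\).

Since
\begin{equation}
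\label{eq:window}
  \log\frac L{\log n}\geq(1+o(1))\frac{\log\log n}{\log n},
\end{equation}
both tails are negligible.  Applying \eqref{eq:f} on \([\log n,L]\) gives the
upper bound in (ii).

\textit{Step 3: Bound the count from below.}
Let \(\omega=\log\log\log n\) and
\[
  J=\bigl[\log n+\omega,\ (1-n^{-1/3})(L-\omega)\bigr].
\]
Then \(\int_Jds/s=\log(L/\log n)-O(\omega/\log n)\).  By \eqref{eq:window}, it
suffices to show that \(f(s)\to e^{-1}\) uniformly on \(J\).

Let \(D\) be the event that \((\xi,\eta)\) is regular,
\(\eta^*\leq\log n+\omega\), and \(\sum_je^{\eta_j}\geq\frac12n\log n\).  Its
probability tends to one.  For the last condition, apply Chebyshev's inequality
to the variables \(\min\{e^{\eta_j},n\}\), which have mean \(1+\log n\) and
second moment at most \(2n\).

On \(D\), every \(s\in J\) gives a typical \((x,y)\).  By \eqref{eq:lower},
\[
  N\pi+\sum_j\pi_j\geq e^{\omega-L}\Bigl(N+\frac{n\log n}{2e}\Bigr)
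  \geq\frac{e^\omega}{2e}\geq\omega
\]
for large \(n\).  Given \((x,y)\), choose a set of women whose probabilities of
being underdemanded have sum in \([\omega,\omega+1]\).  By independence, none
of them is underdemanded with probability at most \(e^{-\omega}\).  Applying
Lemma~\ref{lem:unravel} to each of them separately,
\[
  \Prob_{x,y}(\mu\text{ unreachable})
  \leq e^{-\omega}+(\omega+1)\,O(n^{-2}+n^{-c})=o(1).
\]
Thus \(f(s)\geq(1-o(1))\,\E[W\mathbf 1_D]\), which tends to \(e^{-1}\) by
Lemma~\ref{lem:basic}(i).
\end{proof}

A stable matching is \emph{egalitarian} if it minimizes the sum of all agents'
ranks.  \citet{Pittel1992} proves that, with high probability, this minimum is
\((2+o(1))n^{3/2}\) and the two average ranks have product \((1+o(1))n\) at
every stable matching.  Egalitarian matchings therefore have
\(r=(1+o(1))\sqrt n\), and no stable matching has asymptotically larger \(r\).
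Theorem~\ref{thm:random} now gives the following.

\begin{corollary}[Terminal agents and historical completeness]
\label{cor:main}
In the uniformly random model, fix \(\eps\in(0,1)\).
\begin{enumerate}[label=(\roman*)]
\item Under terminal-agent histories,
\(\E|\Reach_{n,0}|\sim(2/e)\,n\log\log n/\log n\).
\item If \(N\leq e^{(1-\eps)\sqrt n}\), then with high probability no
egalitarian stable matching is reachable.
\item If \(N\geq e^{(1+\eps)\sqrt n}\), then with high probability
\(\Reach_{n,N}=\Stable(M_n)\).
\end{enumerate}
\end{corollary}

\begin{remark}
\label{rem:test}
Step 2 uses only the existence of an underdemanded agent.  So the expected
number of stable matchings that have such an agent in the pool but are
unreachable is \(o(\E|\Reach_{n,N}|)\).  A simple necessary condition is
asymptotically sufficient in this sense, despite Theorem~\ref{thm:np}.
\end{remark}

\section{Interpretation and Open Questions}
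\label{sec:discussion}

\subsection{Unobserved histories}

\citet{Yang2026} concludes that the whole stable set remains possible when past
participants are unobserved and their preferences unrestricted.
Theorem~\ref{thm:random} measures how much rests on the second condition.
Suppose the analyst knows nothing about who entered or left, or when, but knows
that the pool was drawn from the same uniform distribution as the terminal
market.  With high probability she can exclude every stable matching in which
both sides have average rank above \((1+\eps)\log(n+N)\).

The excluded part is large.  Since \(\E|\Stable(M_n)|\sim e^{-1}n\log n\)
\citep{Pittel1989}, the ratio \(\E|\Reach_{n,N}|/\E|\Stable(M_n)|\) is
asymptotic to \(2\log\log n/\log^2n\) when \(N=0\).  It tends to \(2\alpha\)
when \(\log N\sim n^\alpha\) with \(0<\alpha\leq1/2\).

\subsection{The initial state}

Starting from the empty market is harmless in the long run.  Consider a Markov
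chain on the stable states of a fixed pool in which, at every state, each
possible entry and exit has positive probability.  The empty state is
accessible from every state.  The reachable states thus form the unique
recurrent class.  By Theorem~\ref{thm:char}, the stationary distribution is
supported on exactly the stable states without a frozen subset.  A frozen set
put in place by a clearinghouse is eventually destroyed and never returns.

\subsection{Limits of the results}

The results concern one-to-one markets with strict preferences and one
population event at a time.  When a hospital with several positions exits,
several agents are released together, and the comparison of two states in
Theorem~\ref{thm:char} need not give a single path.  We do not have a
characterization for that case.

Theorem~\ref{thm:random} assumes independent uniform preferences.  Its count is
an expectation, and we do not prove concentration.  It also describes which
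matchings are possible and gives no probabilities for them under a particular
turnover process.  Finally, its upper bounds apply to entry-only histories, but
our constructions use exits.  The number of stable matchings that entry alone
reaches in a random market is not determined here.

\section{Conclusion}

For a given pool with strict preferences, a stable matching of a marriage
market has a history exactly when it has no frozen set, and it then has a
history of quadratic length.  Under uniformly random preferences, this
condition yields a sharp boundary: the better-off side must have average rank
at most about the logarithm of the pool size.  In such markets, the matchings
that treat the two sides most evenly are stable, but entry and exit cannot
produce them unless the pool is exponentially large in \(\sqrt n\).

\begin{thebibliography}{99}
\bibitem[Cheng(2016)]{Cheng2016}
C.~T. Cheng.
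On the stable matchings that can be reached when the agents go marching in one
by one.
\emph{SIAM Journal on Discrete Mathematics}, 30:2047--2063, 2016.
\end{thebibliography}

\end{document}
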